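# Replicable Quantum Spectrum Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tester is $\rho$-replicable if two runs that share a random seed, but use independent data, agree with probability $1-\rho$ on every input. The generic price of this guarantee is a factor $\rho^{-2}$ in sample complexity. Liu and Ye showed that uniformity testing pays only a factor $\rho^{-1}$ in its leading term.

We determine the price of replicability for every property of the spectrum of a quantum state. We give one explicit tester that is nearly optimal among all replicable testers, for every such property and every $\rho$. The losses are logarithmic factors, a polynomial in the distance parameter $1/\varepsilon$, and a factor two in $\varepsilon$. Linear dependence on $1/\rho$ turns out to be a general law: for constant $\varepsilon$, a spectrum property testable with $s$ copies is replicably testable with $\tilde O(s/\rho+1/\rho^2)$ copies, in any dimension.

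This law is best possible. Replicable mixedness testing, state certification and closeness testing in dimension $d$ each take $\Theta(d\varepsilon^{-2}\rho^{-1}+\varepsilon^{-2}\rho^{-2})$ copies. Our main tool is a theorem that two fixed spectra with small entries and approximately equal power sums are indistinguishable.

## 1 Introduction

A property tester must be correct on inputs that have the property or are far from it. On other inputs it may behave like a coin flip, so two careful laboratories can reach opposite verdicts about the same source. Replicability [9] excludes this on all inputs.

Any tester that uses $s$ samples can be made $\rho$-replicable with $O(s/\rho^2)$ samples, by estimating its acceptance probability and comparing the estimate with a random threshold [9, 1]. Liu and Ye [11] found that this is wasteful for uniformity testing on $[n]$, where $\tilde O(\sqrt n\varepsilon^{-2}\rho^{-1}+\varepsilon^{-2}\rho^{-2})$ samples suffice. Their upper bound uses a statistic that no single sample can move much. Their lower bound, for symmetric testers, uses a path of distributions in which neighbors are indistinguishable. Two questions follow. Is the linear dependence special to uniformity? Do these two methods determine the cost of replicability for other problems?

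We answer both questions for properties of a quantum state that do not depend on the basis, such as being maximally mixed, having low rank, or having entropy in a given range. Replicability is a natural demand here. A device rarely prepares exactly the intended state, and the randomness of a measurement cannot be shared between experiments. Throughout, $\rho$ is the replicability parameter and $\sigma$ is a state on $\mathbb C^d$.

**Definition 1.1 (Replicability, after [9]).** A tester on $m$ copies draws a seed $r$ and applies a two-outcome measurement $\{A_r,I-A_r\}$ to $\sigma^{\otimes m}$. It is *$\rho$-replicable* if, for every $\sigma$, two runs with the same seed and independent copies have the same outcome with probability at least $1-\rho$.

**Definition 1.2 (Replicable Spectrum Testing).** A *spectrum property* $\mathcal P$ is a nonempty set of probability vectors in $\mathbb R^d$ that is closed under permuting coordinates. A spectrum $\beta$ is *$\varepsilon$-far* if $\frac12\|\alpha-\beta\|_1\ge\varepsilon$ for all $\alpha\in\mathcal P$. An *$\varepsilon$-tester* accepts states with spectrum in $\mathcal P$ and rejects states with $\varepsilon$-far spectrum, each with probability at least $2/3$. We write $R(\mathcal P,\varepsilon,\rho)$ for the least number of copies used by a $\rho$-replicable $\varepsilon$-tester.

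This distance is the trace distance to the set of states with the property. Every tester is $1$-replicable, so $R(\mathcal P,\varepsilon,1)$ is the ordinary copy complexity.

### 1.1 Relationship with Classical Testing and Spectrum Estimation

Aamand et al. [1] and Diakonikolas et al. [6] removed the symmetry assumption from the lower bound of [11]. Between them, they also treated classical closeness, independence and Gaussian mean testing, with a separate analysis for each problem. Without replicability, P. Valiant [16] gave a canonical tester for a broad class of symmetric properties of distributions. His "wishful thinking" theorem is the classical model for our Theorem 1.5.

For quantum states, mixedness testing takes $\Theta(d/\varepsilon^2)$ copies [14], as do certification and closeness testing [2]. To our knowledge, no replicable quantum testers were known beyond the generic transformation.

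Spectrum *estimation* has recently seen improved algorithms [15, 3] and nearly quadratic lower bounds [8, 17]. Fanizza, O'Donnell and Wadhwa [8] construct special random ensembles, and remark that it is unclear how to handle fixed spectra with matching moments. Wang [17] gives a general moment-matching theorem for estimation lower bounds. Testing an arbitrary property requires a statement about two prescribed spectra whose moments agree only to about the noise level. We know of no earlier statement of this form, and our proof does not use these works.

### 1.2 Our Results

Section 3 defines a number $m^*=m^*(\mathcal P,\varepsilon,\rho)$ without reference to measurements. It is the least $m$ at which a short list of smooth sums $\sum_a\psi(\alpha_a)$ separates $\mathcal P$ from the far spectra by about $1/(\rho\sqrt m)$. Below, $\tilde O$ hides factors polylogarithmic in its argument, with no dependence on $d$ or $\mathcal P$.

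**Theorem 1.3 (Canonical Replicable Tester).** *Let $\mathcal P$ be a spectrum property, let $\varepsilon,\rho\in(0,1/2)$, and suppose that some spectrum is $\varepsilon$-far. Algorithm 1 is a $\rho$-replicable $\varepsilon$-tester that uses $m^*$ copies and errs with probability at most $e^{-1/\rho^2}$. Moreover:*

*(a) (Near-optimality)*
$$R(\mathcal P,\varepsilon,\rho)\le m^*\le \tilde O\big(R(\mathcal P,\varepsilon/2,\rho)/\varepsilon^4\big).$$

*(b) (Linear overhead) If $\mathcal P$ has any $(\varepsilon/2)$-tester that uses $s$ copies, then*
$$m^*\le\tilde O\left(\frac{s}{\varepsilon^2\rho}+\frac{s}{\varepsilon^3}+\frac1{\varepsilon^4\rho^2}\right).$$

For the quantum counterparts of uniformity, identity and closeness testing, we obtain the answer up to a constant factor. In closeness testing, one receives copies of two unknown states and decides whether they are equal or at trace distance at least $\varepsilon$. Replicability is required for all pairs of states. In certification one of the states is known, and in mixedness testing it is $I/d$.

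**Theorem 1.4 (Mixedness, Certification and Closeness).** *Let $d\ge2$, $\varepsilon\in(0,1/6]$ and $\rho\in(0,1/2)$. Mixedness testing, certification of a worst-case state, and closeness testing each have $\rho$-replicable copy complexity*
$$\Theta\left(\frac d{\varepsilon^2\rho}+\frac1{\varepsilon^2\rho^2}\right).$$

The lower bound makes no assumption on the tester. It shows that, for constant $\varepsilon$, the bound $\tilde O(s/\rho+1/\rho^2)$ is tight up to logarithms for all $s$ and $\rho$.

Both parts of Theorem 1.3 rest on the next result. Write $p_k(x)=\sum_a x_a^k$. Let $\mathrm{SW}_s(x)$ be the outcome distribution of weak Schur sampling on $s$ copies of a state with spectrum $x$. This measurement is optimal when the eigenbasis is uniformly random.

**Theorem 1.5 (Approximate Moment Matching).** *There is an absolute constant $c_0>0$ with the following property. Let $s\ge1$ and $0<w\le c_0/(\sqrt s\ln 2s)$. Let $x,y$ be probability vectors with entries at most $w$, such that $|p_k(x)-p_k(y)|\le w^k$ for all $k\ge2$. Then*
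$$d_{TV}(\mathrm{SW}_s(x),\mathrm{SW}_s(y))\le 1/10.$$

### 1.3 Limitations, Discussion, and Future Work

Theorem 1.3 compares distance $\varepsilon$ with distance $\varepsilon/2$, and we do not expect its powers of $1/\varepsilon$ to be optimal. Theorem 1.4 suggests that part (b) may hold with $\tilde O(s/\rho+\varepsilon^{-2}\rho^{-2})$ copies. Our testers use entangled measurements, and we make no claim about running time. We do not know whether the linear law extends to all properties that depend on the eigenbasis.

### 1.4 Technical Overview

**A Quantum Total Variation Statistic.** The standard certification algorithms estimate quadratic quantities such as $\mathrm{Tr}\,\sigma^2$. As with the collision statistics discussed in [11], one large eigenvalue inflates their variance. The classical remedy is the total variation statistic of [7], which counts occurrences of each element. Such counts are unavailable when the eigenbasis is unknown.

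We instead let a formal probe system interact weakly with each copy in random order, and then trace out the probe. The interaction is the one used in density matrix exponentiation [12, 10]. The resulting observable estimates $\mathrm{Tr}\,\psi(\sigma)$ for any $\psi$ with bounded derivative that is smooth at scale $1/\sqrt m$. Each copy affects it by only $O(1/m)$ in operator norm.

**Invariance Forces Smoothness.** The acceptance probability of a basis-independent tester is a function of the eigenvalues. Differentiating it along a cycle of $\ell$ off-diagonal matrix entries produces an $\ell$-point divided difference of its gradient. Different cycles give orthogonal directions, so Bessel's inequality bounds all these divided differences at once. Cycles of length two give the lower bound of Theorem 1.4. Systems of longer cycles show that the acceptance probability is a smooth function of the power sums, which gives Theorem 1.5.

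**Copy Complexity Lower Bound.** Suppose our statistics nearly agree on some $\alpha\in\mathcal P$ and some far spectrum $\beta$. Their large eigenvalues are then close, so we can give $\beta$ the large eigenvalues of $\alpha$ and keep it far. The remaining eigenvalues have nearly equal power sums. Interpolating between them gives a short chain of indistinguishable spectra, and such a chain rules out every replicable tester. Thus, for spectrum properties, either a stable statistic succeeds or a path argument shows that no tester does.

## 2 Preliminaries

For a vector $x\in\mathbb R^d_{\ge0}$, write $\mathrm{Tr}\,\psi(x)=\sum_a\psi(x_a)$. Its *counting function* is $N_x(u)=|\{a:x_a>u\}|$ for $u\ge0$. For sorted vectors $x,y$, and for $C^1$ functions $\psi$ with $\psi(0)=0$,
$$\|x-y\|_1=\int_0^\infty|N_x-N_y|,\qquad \mathrm{Tr}\,\psi(x)=\int_0^\infty\psi'N_x .$$
Concatenation of vectors is written $\oplus$, and $\|\cdot\|$ is the operator norm.

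**Weak Schur sampling.** We use the following standard facts (see [14]). There are orthogonal projectors $\Pi_\lambda$ on $(\mathbb C^d)^{\otimes m}$ that sum to $I$, indexed by the partitions $\lambda$ of $m$ with at most $d$ rows.

- Each $\Pi_\lambda$ commutes with $X^{\otimes m}$ for every matrix $X$, and $\mathrm{Tr}(\Pi_\lambda X^{\otimes m})=\dim(\lambda)S_\lambda(X)$. Here $S_\lambda$ is the Schur function, evaluated on the eigenvalues, and $\dim(\lambda)$ is the number of standard tableaux of shape $\lambda$.
- An operator that commutes with all $U^{\otimes m}$ ($U$ unitary) and with all permutations of the copies has the form $\sum_\lambda f(\lambda)\Pi_\lambda$. We call such operators *central*.
- Measuring $\{\Pi_\lambda\}$ on copies of a state $\sigma$ with spectrum $\alpha$ returns $\lambda\sim\mathrm{SW}_m(\alpha)$. For Haar-random $U$,
$$\mathbb E_U(U\sigma U^\dagger)^{\otimes m}=\mathbb E_{\lambda\sim \mathrm{SW}_m(\alpha)}\big[\Pi_\lambda/\mathrm{Tr}\,\Pi_\lambda\big].\tag{1}$$

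A copy of $\mathrm{diag}(\alpha)$ can be prepared from a classical sample of $\alpha$. The Hellinger bound for product distributions therefore gives
$$d_{TV}(\mathrm{SW}_m(\alpha),\mathrm{SW}_m(\beta))\le\sqrt m\,\|\sqrt\alpha-\sqrt\beta\|_2.\tag{2}$$

**Divided differences.** For a polynomial $g$ and nodes $z_1,z_2,\dots$, not necessarily distinct, let
$$g[z_1,\dots,z_\ell]=\frac1{2\pi i}\oint \frac{g(z)\,dz}{\prod_{j\le\ell}(z-z_j)},$$
where the contour encloses the nodes. Newton's formula states that $g(z)=\sum_{\ell\ge1}g[z_1,\dots,z_\ell]\prod_{j<\ell}(z-z_j)$. The divided difference of $z^{k-1}$ is the coefficient of $v^k$ in $v^\ell/\prod_{j\le\ell}(1-vz_j)$.

## 3 Replicable Spectrum Testing Algorithm

**Algorithm Overview.** We estimate a list of smooth spectral sums, compute how far the estimates are from the values allowed by $\mathcal P$, and compare this distance with a random threshold.

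We state the estimator so that it also covers closeness testing. A *register* consists of a system $\mathbb C^d$ and a flag that carries a $\pm1$-valued observable $Z$. For a register in state $\Xi$, put $\Delta=\mathrm{Tr}_{\rm flag}(Z\Xi)$, so that $\|\Delta\|_1\le1$. If the flag is trivial, then $Z=1$ and $\Delta=\sigma$.

Let $\psi:\mathbb R\to\mathbb R$ satisfy $\psi(0)=0$ and $\psi''(u)=\int e^{i\omega u}h(\omega)\,d\omega$, with $h$ integrable. Define
$$L_m(\psi)=\max_{[-1,1]}|\psi'|+\frac1{\sqrt m}\int_{|\omega|\le\sqrt m}|h|+\sqrt m\int_{|\omega|>\sqrt m}|h| .$$

**Lemma 3.1 (Stable Estimator).** *Let $L=L_m(\psi)$. There is an observable $H_\psi$ on $m$ registers such that, in every state $\Xi^{\otimes m}$,*
$$|\mathbb E H_\psi-\mathrm{Tr}\,\psi(\Delta)|\le L/\sqrt m,\qquad \mathrm{Var}(H_\psi)\le4L^2/m.$$
*If the flag is trivial, then $H_\psi$ is central, and for all $t\ge0$,*
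$$\Pr\big[|H_\psi-\mathrm{Tr}\,\psi(\sigma)|>(1+t)L/\sqrt m\big]\le2e^{-t^2/2}.$$

The proof is in Appendix A.1. One choice of $\psi$ already settles closeness testing.

*Proof of the upper bound in Theorem 1.4.* It suffices to treat closeness testing. From copies of $\sigma$ and $\sigma'$, prepare $m$ registers in the state
$$\tfrac12\big(|0\rangle\langle0|\otimes\sigma+|1\rangle\langle1|\otimes\sigma'\big).$$
With $Z=|0\rangle\langle0|-|1\rangle\langle1|$, we have $\Delta=(\sigma-\sigma')/2$.

Let $\psi(0)=\psi'(0)=0$ and $h(\omega)=\frac1{2\pi}(1-|\omega|/\sqrt m)_+$. Then $\psi''(u)=\sqrt m\,F(\sqrt m u)$, where $F(v)=\frac1{2\pi}\big(\frac{\sin(v/2)}{v/2}\big)^2$ is the Fejér kernel. This kernel has integral $1$ and is at least $1/8$ on $[-1,1]$. Hence $L_m(\psi)\le1$, the function $\psi$ is even and convex, and $\psi(u)\ge\frac1{16}\min\{\sqrt m u^2,|u|\}$.

If $\sigma=\sigma'$, then $\mathrm{Tr}\,\psi(\Delta)=0$. If $\|\Delta\|_1\ge\varepsilon$, then Jensen's inequality gives
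$$\mathrm{Tr}\,\psi(\Delta)\ge d\,\psi(\varepsilon/d)\ge g:=\tfrac1{16}\min\{\sqrt m\varepsilon^2/d,\ \varepsilon\}.$$
Choose $m=O(d\varepsilon^{-2}\rho^{-1}+\varepsilon^{-2}\rho^{-2})$ so that $g\sqrt m\ge10/\rho$. The tester measures $H_\psi$ and accepts if the outcome is below a seed drawn uniformly from $[g/4,3g/4]$.

The mean squared error of $H_\psi$ is at most $5/m$, so the tester errs with probability at most $80/(mg^2)\le\rho^2$. Two independent outcomes differ by at most $\sqrt{8/m}$ in expectation. The seed therefore separates them with probability at most $2\sqrt{8/m}/g\le\rho$. ∎

**The statistics.** Given $m,\varepsilon,\rho$ and a large absolute constant $C_0$, set
$$\Lambda=\lceil\log_2m\rceil+4,\qquad \eta=\frac\varepsilon{20},\qquad \theta=\frac{(5\Lambda)^2}{\eta\sqrt m},\qquad \tau=\frac{C_0\Lambda^{3/2}}{\rho\sqrt m}.$$
Let $b$ be the density of $U_0/2+(U_1+\dots+U_\Lambda)/(2\Lambda)$, where the $U_j$ are independent and uniform on $[0,1]$. It is supported on $[0,1]$ and bounded by $2$. The cutoff
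$$\chi(u)=\int_{|u|/\theta-1}^\infty b(v)\,dv$$
equals $1$ for $|u|\le\theta$ and $0$ for $|u|\ge2\theta$. Put $g_j=\theta(1+\eta)^j$, and let $Q\ge0$ be the least integer with $g_Q\ge1$. Then $Q\le1+\sqrt m$ and $Q=O(\Lambda/\varepsilon)$.

The family $\Psi_m$ consists of three kinds of functions:

- *Histogram statistics:* $u\mapsto\int_0^u b\big(\frac{v-g_j}{\eta g_j}\big)dv$, for $0\le j<Q$.
- *Moment statistics:* $u\mapsto u^k\chi(u)/(4\theta)^{k-1}$, for $1\le k\le\Lambda$.
- *A count statistic:* $u\mapsto\theta(1-\chi(u))$.

**Lemma 3.2.** *Every $\psi\in\Psi_m$ satisfies $L_m(\psi)\le54\Lambda$.*

The proof is in Appendix A.2. Define
$$\mathrm{dist}_m(\alpha,\beta)=\max_{\psi\in\Psi_m}|\mathrm{Tr}\,\psi(\alpha)-\mathrm{Tr}\,\psi(\beta)|,$$
and let
$$m^*=\min\{m:\ \mathrm{dist}_m(\alpha,\beta)\ge\tau\text{ for all }\alpha\in\mathcal P\text{ and all }\varepsilon\text{-far }\beta\}.$$
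Note that $\tau$ depends on $m$.

> **Algorithm 1** (Canonical replicable tester for $\mathcal P,\varepsilon,\rho$)
>
> 1. Set $m=m^*$ and apply weak Schur sampling to $m$ copies.
> 2. From the outcome, compute the value $Y_\psi$ of the central observable $H_\psi$, for each $\psi\in\Psi_m$.
> 3. Compute $V=\inf_{\alpha\in\mathcal P}\max_{\psi\in\Psi_m}|Y_\psi-\mathrm{Tr}\,\psi(\alpha)|$.
> 4. Draw the seed $r$ uniformly from $[\tau/4,3\tau/4]$. Accept if and only if $V<r$.

**Proposition 3.3.** *Algorithm 1 is $\rho$-replicable and errs with probability at most $e^{-1/\rho^2}$.*

*Proof.* Let $\beta$ be the spectrum of the input. Put $V_0=\inf_{\alpha\in\mathcal P}\mathrm{dist}_m(\alpha,\beta)$ and $E=\max_\psi|Y_\psi-\mathrm{Tr}\,\psi(\beta)|$, so that $|V-V_0|\le E$. Since $|\Psi_m|\le2^\Lambda$, Lemmas 3.1 and 3.2 give
$$\Pr\big[E>54\Lambda(1+t)/\sqrt m\big]\le2^{\Lambda+1}e^{-t^2/2}.$$
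For $C_0$ large enough, it follows that $\mathbb E[E]\le\rho\tau/4$ and $\Pr[E\ge\tau/4]\le e^{-1/\rho^2}$.

We have $V_0=0$ if $\beta\in\mathcal P$, and $V_0\ge\tau$ if $\beta$ is $\varepsilon$-far. This proves the error bound. For any $\beta$, the seed falls between the values of $V$ in two runs with probability at most $2\mathbb E[E]/(\tau/2)\le\rho$. ∎

## 4 Lower Bounds for Replicable Spectrum Testing

We first adapt the path argument of [9, 11] to measurements. We use the symmetrized, discrete form of that argument due to [1].

**Lemma 4.1 (Chains).** *Let $0<\rho\le1$, and suppose that $\mathcal P$ has a $\rho$-replicable $\varepsilon$-tester on $s$ copies. Let $\alpha^0,\dots,\alpha^T$ be spectra such that $\alpha^0\in\mathcal P$, the spectrum $\alpha^T$ is $\varepsilon$-far, and $d_{TV}(\mathrm{SW}_s(\alpha^{i-1}),\mathrm{SW}_s(\alpha^i))\le1/4$ for each $i$. Then $T\ge\max\{2,1/(9\rho)\}$.*

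*Proof.* Define
$$f(\lambda)=\mathbb E_r\frac{\mathrm{Tr}(A_r\Pi_\lambda)}{\mathrm{Tr}\,\Pi_\lambda}\in[0,1],\qquad e(\alpha)=\mathbb E_{\lambda\sim\mathrm{SW}_s(\alpha)}f(\lambda).$$
By (1), $e(\alpha)$ is the average acceptance probability over states with spectrum $\alpha$. Hence $e(\alpha^0)-e(\alpha^T)\ge1/3$.

Fix $\sigma$ with spectrum $\alpha$ and a unitary $U$. The state $(U\sigma U^\dagger)^{\otimes s}$ is the mixture, over $\lambda\sim \mathrm{SW}_s(\alpha)$, of its normalized blocks $\Gamma_{\lambda,U}$. Conditioned on the seed and on the blocks $\lambda,\lambda'$ of two runs, the runs disagree with probability at least $|\mathrm{Tr}\,A_r(\Gamma_{\lambda,U}-\Gamma_{\lambda',U})|$.

Now average over $r$ and Haar-random $U$. By (1), $\mathbb E_U\Gamma_{\lambda,U}=\Pi_\lambda/\mathrm{Tr}\,\Pi_\lambda$. Jensen's inequality and replicability give
$$\mathbb E|f(\lambda)-e(\alpha)|\le\mathbb E|f(\lambda)-f(\lambda')|\le\rho .$$

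Let $P,P'$ be the outcome distributions of two consecutive spectra, and let $e,e'$ be the corresponding means. Then
$$\tfrac34|e-e'|\le\sum_\lambda\min\{P(\lambda),P'(\lambda)\}\big(|f(\lambda)-e|+|f(\lambda)-e'|\big)\le2\rho .$$
Also $|e-e'|\le d_{TV}(P,P')\le1/4$. Thus $1/3\le T\min\{1/4,3\rho\}$. ∎

The square roots of any two spectra are joined by an arc of length at most $\pi/2$ in the nonnegative part of the unit sphere. By (2), cutting this arc into $\lceil2\pi\sqrt s\rceil$ equal pieces gives a chain as in Lemma 4.1. Therefore
$$R(\mathcal P,\varepsilon,\rho)=\Omega(\rho^{-2})\quad\text{whenever an $\varepsilon$-far spectrum exists.}\tag{3}$$

### 4.1 The Cycle Inequality

Let $f$ be a real function on partitions of $s$, taken to be zero on those with more than $d$ rows. Regard the symmetric function
$$\Phi=\sum_\lambda f(\lambda)\dim(\lambda)S_\lambda$$
as a polynomial in the variables $t_k=p_k/k$, for $1\le k\le s$. Then $\Phi(t(\alpha))$ is the mean of $f$ under $\mathrm{SW}_s(\alpha)$. For a fixed spectrum $\alpha$, define
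$$\varphi_j(z_1,\dots,z_j)=\sum_{k_1,\dots,k_j}\frac{\partial^j\Phi}{\partial t_{k_1}\cdots\partial t_{k_j}}(t(\alpha))\ z_1^{k_1-1}\cdots z_j^{k_j-1}.$$
In particular, $\varphi_1(\alpha_a)$ is the derivative of $\Phi(t(\alpha))$ with respect to $\alpha_a$.

A *cycle system* $G$ is a nonempty set of vertex-disjoint directed cycles on $[d]$, each of length at least two. Let $|G|$ be its number of vertices, and let $\alpha^G$ be the product of $\alpha_a$ over those vertices. If $G$ has $j$ cycles, let $D_G$ be the divided difference of $\varphi_j$ in which the nodes for the $i$-th variable are the values $\alpha_a$ on the $i$-th cycle.

**Lemma 4.2 (Cycle Inequality).**
$$\sum_G s^{-|G|}\,\alpha^G D_G^2\le\mathrm{Var}_{\lambda\sim\mathrm{SW}_s(\alpha)}f(\lambda).$$

*Proof.* Let $M=\sum_\lambda f(\lambda)\Pi_\lambda$ and $\sigma=\mathrm{diag}(\alpha)$. Fix $G$ with $\alpha^G>0$, and let its cycles be $C_1,\dots,C_j$. Put
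$$X=\sigma+\sum_{(a,b)\in G}y_{ab}|a\rangle\langle b|,$$
and let $\zeta_i$ be the product of the variables $y_{ab}$ along $C_i$. Expanding the determinant gives
$$\det(I-vX)=\det(I-v\sigma)\prod_{i=1}^j\Big(1-\frac{\zeta_iv^{|C_i|}}{\prod_{a\in C_i}(1-v\alpha_a)}\Big).$$
Since $-\log\det(I-vX)=\sum_kt_k(X)v^k$, we obtain
$$t_k(X)=t_k(\alpha)+\sum_i\big(\zeta_i\delta_{ik}+O(\zeta_i^2)\big),$$
where $\delta_{ik}$ is the divided difference of $z^{k-1}$ at the values on $C_i$. Hence $D_G$ is the coefficient of $\zeta_1\cdots\zeta_j=\prod y_{ab}$ in $\Phi(t(X))=\mathrm{Tr}(MX^{\otimes s})$.

We compute the same coefficient by expanding the tensor power. Use the semi-inner product $\langle A,B\rangle=\mathrm{Tr}(A^\dagger B\sigma^{\otimes s})$. For each injection of the edges of $G$ into $[s]$, form the tensor product that has $|a\rangle\langle b|/\alpha_b$ in the position of the edge $(a,b)$ and $I$ elsewhere. Let $Y_G$ be the sum of these products. Then $D_G=\langle M,Y_G\rangle$.

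On one copy, $I$ and the operators $|a\rangle\langle b|$ with $a\ne b$ are mutually orthogonal, and $|a\rangle\langle b|$ has squared norm $\alpha_b$. So the operators $Y_G$ are orthogonal to each other and to $I$, and $\langle Y_G,Y_G\rangle\le s^{|G|}/\alpha^G$. Bessel's inequality completes the proof. ∎

*Proof of the lower bound in Theorem 1.4.* It suffices to treat mixedness testing. Suppose that a $\rho$-replicable tester uses $m$ copies. Let $q=\lfloor d/2\rfloor$. For $0\le\xi\le3\varepsilon\le1/2$, let $\alpha_\xi$ have $q$ entries equal to each of $a_\pm=(1\pm\xi)/d$, and one entry $1/d$ if $d$ is odd. Then $\alpha_0$ is uniform and $\alpha_{3\varepsilon}$ is $\varepsilon$-far.

Let $f$ be the indicator of any set of partitions of $m$. Apply Lemma 4.2, keeping only the $q^2$ two-cycles that join an entry $a_+$ to an entry $a_-$. This gives
$$\frac{q^2(1-\xi^2)}{m^2d^2}\,\varphi_1[a_+,a_-]^2\le\frac14 .$$
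Consequently,
$$\Big|\frac{d}{d\xi}\Phi(t(\alpha_\xi))\Big|=\frac qd\,|\varphi_1(a_+)-\varphi_1(a_-)|=\frac{2q\xi}{d^2}\,\big|\varphi_1[a_+,a_-]\big|\le\frac{\xi m}{d\sqrt{1-\xi^2}}\le\frac{4\varepsilon m}d .$$
Together with (2), this shows that
$$d_{TV}(\mathrm{SW}_m(\alpha_\xi),\mathrm{SW}_m(\alpha_{\xi'}))\le|\xi-\xi'|\min\{4\varepsilon m/d,\ \sqrt m\}.$$
Put $B=3\varepsilon\min\{4\varepsilon m/d,\sqrt m\}$, and cut $[0,3\varepsilon]$ into $T=\lceil4B\rceil$ equal steps. Lemma 4.1 gives $T\ge2$, so $T\le8B$. It also gives $T\ge1/(9\rho)$. Thus $B\ge1/(72\rho)$, which yields both terms of the bound. ∎

### 4.2 Optimality of the Canonical Tester

The next two lemmas concern only vectors. They are proved in Appendix B, together with Theorem 1.5.

**Lemma 4.3 (Matching the Large Eigenvalues).** *Assume that $Q\tau\le\eta$ and $\tau+\theta\le\eta$. Let $\alpha\in\mathcal P$, let $\beta$ be $\varepsilon$-far, and suppose that $\mathrm{dist}_m(\alpha,\beta)\le\tau$. Then there are a number $\mu\ge\varepsilon/2$, a nonnegative vector $\gamma$, and sorted probability vectors $x,y$ of equal length such that:*

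1. *$\gamma\oplus\mu x$ is a permutation of $\alpha$, and $\gamma\oplus\mu y$ is $(\varepsilon/2)$-far;*
2. *the entries of $x$ and $y$ are at most $4\theta/\mu$;*
3. *$|p_k(x)-p_k(y)|\le\frac{18(\tau+\theta)}\mu\big(\frac{8\theta}\mu\big)^{k-1}$ for all $k\ge2$.*

**Lemma 4.4 (Interpolation).** *Let $x,y$ be sorted probability vectors of equal length, with entries at most $w\le1/2$. For $q\in[0,1]$, call a probability vector $z$ of the same length a $q$-blend if its entries are at most $2w$ and*
$$|p_k(z)-(1-q)p_k(x)-qp_k(y)|\le(5w)^k\quad\text{for all }k\ge2.$$
*A $q$-blend exists for every $q$. Moreover, $x$ and $y$ are joined by a continuous, piecewise smooth path of $\ell_1$-length at most $8$, each point of which is a $q$-blend for some $q$.*

**Proposition 4.5.** *Let $\rho\le\rho_0\le1$. If $\mathcal P$ has a $\rho_0$-replicable $(\varepsilon/2)$-tester on $s\ge1$ copies, then*
$$m^*(\mathcal P,\varepsilon,\rho)\le\tilde O\left(\frac{s\rho_0}{\varepsilon^2\rho}+\frac s{\varepsilon^3}+\frac1{\varepsilon^4\rho^2}\right).$$

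*Proof.* By the definitions of $\theta$ and $\tau$, some $m$ of the stated size satisfies
$$Q\tau\le\eta,\qquad\tau+\theta\le\eta,\qquad(\rho_0\tau+\theta)\,\theta\, s\ln^2(40s)\le c_1\varepsilon,\tag{4}$$
where $c_1$ is a small absolute constant. Suppose that $m^*>m$. Then some $\alpha\in\mathcal P$ and some $\varepsilon$-far $\beta$ have $\mathrm{dist}_m(\alpha,\beta)<\tau$. Take $\mu,\gamma,x,y$ from Lemma 4.3.

Let $T=\lceil1/(18\rho_0)\rceil$. Then either $T=1$ or $T<1/(9\rho_0)$. Set $x^0=x$ and $x^T=y$. For $0<i<T$, let $x^i$ be an $(i/T)$-blend from Lemma 4.4, applied with entry bound $4\theta/\mu\le1/2$. All $x^i$ have entries at most $8\theta/\mu$. For $k\ge2$,
$$|p_k(x^i)-p_k(x^{i-1})|\le\frac{18(\tau+\theta)}{T\mu}\Big(\frac{8\theta}\mu\Big)^{k-1}+2\Big(\frac{20\theta}\mu\Big)^k\le\frac\kappa\mu\Big(\frac{20\theta}\mu\Big)^{k-1},$$
where $\kappa=18\tau/T+58\theta=O(\rho_0\tau+\theta)$.

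Put $w=\sqrt{20\kappa\theta}/\mu$. Since $w\ge20\theta/\mu$, the entries are at most $w$ and the differences above are at most $w^k$. By (4) and $\mu\ge\varepsilon/2$,
$$w\le \frac{c_0}{\sqrt{20s\mu}\,\ln(40s)}.$$
Theorem 1.5 therefore gives $d_{TV}(\mathrm{SW}_j(x^{i-1}),\mathrm{SW}_j(x^i))\le1/10$ for every $j\le20s\mu$.

One can prepare $s$ copies of $\mathrm{diag}(\gamma)\oplus\mu\,U\mathrm{diag}(x^i)U^\dagger$ from $j\sim\mathrm{Binom}(s,\mu)$ copies of $U\mathrm{diag}(x^i)U^\dagger$, without knowing $U$ or $i$. By Markov's inequality, $j>20s\mu$ with probability at most $1/20$. Take $U$ Haar-random and use (1) to obtain
$$d_{TV}\big(\mathrm{SW}_s(\gamma\oplus\mu x^{i-1}),\ \mathrm{SW}_s(\gamma\oplus\mu x^i)\big)\le\tfrac1{10}+\tfrac1{20}<\tfrac14 .$$
The spectra $\gamma\oplus\mu x^i$ thus form a chain of $T$ steps from $\mathcal P$ to an $(\varepsilon/2)$-far spectrum. This contradicts Lemma 4.1. ∎

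*Proof of Theorem 1.3.* Some $(\varepsilon/2)$-tester exists, for example by tomography, so $m^*$ is finite by Proposition 4.5. Proposition 3.3 gives the guarantees of Algorithm 1 and the first inequality in (a).

For (b), apply Proposition 4.5 with $\rho_0=1$. For the second inequality in (a), apply it with $\rho_0=\rho$ and $s=R(\mathcal P,\varepsilon/2,\rho)$, and note that $\rho^{-2}=O(s)$ by (3). ∎

## References

[1] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Narayanan, S. Silwal. On the structure of replicable hypothesis testers. arXiv:2507.02842.

[2] C. Bădescu, R. O'Donnell, J. Wright. Quantum state certification. STOC 2019.

[3] A. Bakshi, A. V. Singh, X. Tan. Optimal spectrum estimation. arXiv:2609.30171.

[4] G. De Palma, M. Fanizza, C. Mowry, R. O'Donnell. Non-iid hypothesis testing: from classical to quantum. arXiv:2510.06147.

[5] G. De Palma, M. Marvian, D. Trevisan, S. Lloyd. The quantum Wasserstein distance of order 1. IEEE Trans. Inf. Theory, 2021.

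[6] I. Diakonikolas, J. Gao, D. M. Kane, S. Liu, C. Ye. Replicable distribution testing. arXiv:2507.02814.

[7] I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price. Sample-optimal identity testing with high probability. ICALP 2018.

[8] M. Fanizza, R. O'Donnell, C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

[9] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.

[10] S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols, T. J. Yoder. Hamiltonian simulation with optimal sample complexity. npj Quantum Information, 2017.

[11] S. Liu, C. Ye. Replicable uniformity testing. NeurIPS 2024.

[12] S. Lloyd, M. Mohseni, P. Rebentrost. Quantum principal component analysis. Nature Physics, 2014.

[13] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford, 1995.

[14] R. O'Donnell, J. Wright. Quantum spectrum testing. STOC 2015.

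[15] A. Pelecanos, J. Spilecki, E. Tang, J. Wright. The Keyl–Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117.

[16] P. Valiant. Testing symmetric properties of distributions. SIAM J. Comput., 2011.

[17] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.

## A Omitted Proofs for the Upper Bound

### A.1 Proof of Lemma 3.1

**Construction.** Add a probe $\mathbb C^d$ with index $0$. Let $K_j=Z_j\,\mathrm{SWAP}_{0,j}$, where the swap exchanges the probe with the system of register $j$. Each $K_j$ is a Hermitian unitary.

For $B\subseteq[m]$, let $A_B=\frac1m\sum_{j\in B}K_j$. Let $W_B(\omega)$ be the average of $\prod_{j\in B}(I+i\omega K_j/m)$ over all orderings of $B$. Equivalently,
$$W_B(\omega)=\sum_{k\ge0}\frac{(i\omega/m)^k}{k!}\sum_{j_1,\dots,j_k\in B\text{ distinct}}K_{j_1}\cdots K_{j_k}.\tag{5}$$
From now on $|\omega|\le\sqrt m$, and unmarked integrals are over this range. Each factor $I+i\omega K_j/m$ has norm $(1+\omega^2/m^2)^{1/2}$. The norms of up to $m$ factors therefore multiply to at most $e^{1/2}<2$.

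Define
$$H_B=\mathrm{Tr}_0\Big[\psi'(0)A_B+\int\frac{W_B(\omega)-I-i\omega A_B}{(i\omega)^2}\,h(\omega)\,d\omega\Big],\qquad H_\psi=H_{[m]}.$$
The fraction is a polynomial in $\omega$, by (5). The operator $H_B$ is Hermitian, because $W_B(\omega)^\dagger=W_B(-\omega)$ and $\overline{h(\omega)}=h(-\omega)$. If the flag is trivial, then $H_\psi$ commutes with all $U^{\otimes m}$ and all permutations, so it is central.

Let
$$\tilde\psi(u)=\psi'(0)u+\int\frac{e^{i\omega u}-1-i\omega u}{(i\omega)^2}h(\omega)\,d\omega,\qquad \delta=\int_{|\omega|>\sqrt m}|h|.$$
Then $|\psi''-\tilde\psi''|\le\delta$. Hence $|\psi'-\tilde\psi'|\le\delta$ on $[-1,1]$, and $|\mathrm{Tr}\,\psi(\Delta)-\mathrm{Tr}\,\tilde\psi(\Delta)|\le\delta$.

**Bias.** Taking the expectation over register $j$ turns $K_j$ into $\Delta$, acting on the probe. Each register appears in exactly one factor, so $W_{[m]}(\omega)$ becomes $(I+i\omega\Delta/m)^m$. Telescoping gives $|(1+iv/m)^m-e^{iv}|\le v^2/m$ for $|v|\le\sqrt m$. Since $\mathrm{Tr}\,\Delta^2\le1$,
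$$|\mathbb EH_\psi-\mathrm{Tr}\,\psi(\Delta)|\le\frac1m\int|h|+\delta\le \frac L{\sqrt m} .$$

**Comparison with a unitary group.** We claim that
$$\|W_B(\omega)-e^{i\omega A_B}\|\le\omega^2/m.\tag{6}$$
Differentiating (5) gives $W_B'=\frac im\sum_{j\in B}K_jW_{B\setminus j}$. Deleting one factor from each ordered product shows that $\|W_B-W_{B\setminus j}\|\le2|\omega|/m$. Hence $\|W_B'-iA_BW_B\|\le2|\omega|/m$. Integrating the derivative of $e^{-i\omega A_B}W_B(\omega)$ from $0$ proves (6).

**Effect of one register.** Fix $j$ and let $B=[m]\setminus\{j\}$. An ordered product over $[m]$ has the form $U(I+i\omega K_j/m)V$, where $U$ and $V$ act on the probe and on disjoint sets of registers. For an operator $X$ on the probe and the registers in $B$, let $X_{(j)}$ be the same operator with the probe replaced by the system of register $j$. Then
$$\mathrm{Tr}_0[UK_jV]=Z_j\,(VU)_{(j)}.$$
To check this, expand $U$ and $V$ into tensor products. For probe operators $u,v$ we have $\mathrm{Tr}_0[u\,\mathrm{SWAP}_{0,j}\,v]=(vu)_{(j)}$, and the register parts of $U$ and $V$ commute.

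If the ordering of $[m]$ is uniformly random, then so are the orderings of $B$ in $UV$ and in $VU$. Hence
$$\mathrm{Tr}_0W_{[m]}=\mathrm{Tr}_0W_B+\frac{i\omega}mZ_j(W_B)_{(j)}.$$
Using also $\mathrm{Tr}_0K_j=Z_j$, we get
$$H_\psi-H_B=\frac{Z_j}m\Big(\psi'(0)I+\int\frac{W_B(\omega)-I}{i\omega}\,h(\omega)\,d\omega\Big)_{(j)}.$$
By (6), the operator in parentheses is within $\frac1{\sqrt m}\int|h|$ of $\tilde\psi'(A_B)$. Since $\|A_B\|\le1$, we conclude that
$$\|H_\psi-H_{[m]\setminus j}\|\le L/m,\tag{7}$$
where $H_{[m]\setminus j}$ acts trivially on register $j$.

**Variance.** The quantum Efron–Stein inequality [4, Theorem 6.6] states that, in a product state,
$$\mathrm{Var}(H)\le\sum_j\mathbb E\big[(H-\mathcal E_jH)^2\big],$$
where $\mathcal E_j$ takes the expectation over register $j$. The map $\mathcal E_j$ is a contraction in operator norm and fixes $H_{[m]\setminus j}$. By (7), each term is at most $(2L/m)^2$.

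**Tails.** We use the quantum form of Marton's argument from [5]. Let the flag be trivial. Let $\Pi$ be the spectral projector of the event $H_\psi-\mathbb EH_\psi> tL/\sqrt m$, and suppose that this event has probability $p>0$. Since $\Pi$ is central, $\Gamma=\Pi\sigma^{\otimes m}/p$ is a state, and its relative entropy is $D(\Gamma\|\sigma^{\otimes m})=\ln(1/p)$.

Let $\Gamma_j$ be the marginal of $\Gamma$ on the first $j$ copies. The operators
$$X_j=(\Gamma_j-\Gamma_{j-1}\otimes\sigma)\otimes\sigma^{\otimes(m-j)}$$
sum to $\Gamma-\sigma^{\otimes m}$ and satisfy $\mathrm{Tr}_jX_j=0$. The relative entropies $D(\Gamma_j\|\Gamma_{j-1}\otimes\sigma)$ sum to $D(\Gamma\|\sigma^{\otimes m})$. By (7), Pinsker's inequality and Cauchy–Schwarz,
$$\frac{tL}{\sqrt m}\le\sum_j\mathrm{Tr}(H_\psi X_j)\le\frac Lm\sum_j\|X_j\|_1\le L\sqrt{\frac{2\ln(1/p)}m}.$$
So $p\le e^{-t^2/2}$. The lower tail is handled in the same way. Adding the bias bound completes the proof. ∎

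### A.2 Proof of Lemma 3.2

The function $b$ is the convolution of a density bounded by $2$ with $\Lambda$ uniform densities of width $1/(2\Lambda)$. Hence $b\in C^{\Lambda-1}$, and $|b^{(i)}|\le2(4\Lambda)^i$ for $i<\Lambda$. It follows that $|\chi^{(i)}|\le(4\Lambda/\theta)^i$ for $i\le\Lambda$. For $k\le\Lambda$, the $i$-th derivative of $u^k/(4\theta)^{k-1}$ on $[-2\theta,2\theta]$ is at most $2\theta(\Lambda/\theta)^i$ in absolute value.

Put $w=\eta g_j$ for the $j$-th histogram statistic, and $w=\theta$ for the other statistics. In all cases $w\ge(5\Lambda)^2/\sqrt m$, and $\psi''$ is supported in an interval of length $4w$. By the Leibniz rule,
$$|\psi^{(i)}|\le2w(5\Lambda/w)^i\qquad(1\le i\le\Lambda).$$
In particular, $|\psi'|\le10\Lambda$. Integration by parts gives
$$|h(\omega)|\le2(5\Lambda)^2\Big(\frac{5\Lambda}{w|\omega|}\Big)^{i-2}\qquad(2\le i\le\Lambda).$$
The cases $i=2$ and $i=4$ give $\int_{\mathbb R}|h|\le8(5\Lambda)^3/w\le40\Lambda\sqrt m$. The case $i=\Lambda$ gives
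$$\int_{|\omega|>\sqrt m}|h|\le4\sqrt m\,(5\Lambda)^{4-\Lambda}\le4/\sqrt m.$$
Thus $L_m(\psi)\le50\Lambda+4$. ∎

## B Omitted Proofs for the Lower Bounds

### B.1 Proof of Lemma 4.3

Sort $\alpha$ and $\beta$. Put $D=N_\alpha-N_\beta$ and $\tau'=\tau+\theta\le\eta$. Let $\gamma$ consist of the entries of $\alpha$ that exceed $2\theta$. Let $x'$ consist of the other entries, and put $\mu=p_1(x')$.

**Step 1: the large eigenvalues are close.** Consider the interval $[g_j,g_{j+1}]$, which has length $\eta g_j$. The $j$-th histogram statistic shows that a weighted average of $D$ over this interval is at most $\tau/(\eta g_j)$ in absolute value.

Let $w_j$ be the sum of the entries of $\alpha$ and $\beta$ that lie in $(g_j,g_{j+1}]$. The oscillation of $D$ on the interval is at most $w_j/g_j$. So the integral of $|D|$ over the interval is at most $\tau+\eta w_j$. Summing over $j$,
$$\int_\theta^\infty|D|\le Q\tau+2\eta\le3\eta.\tag{8}$$

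**Step 2: the small eigenvalues carry mass.** For $0\le u<\theta$,
$$D(u)\le D(u+\theta)+N_{x'}(u).$$
Hence $\int_0^\theta D_+\le3\eta+\mu$. Since $\int_0^\infty D=0$,
$$\varepsilon\le\tfrac12\|\alpha-\beta\|_1=\int_0^\infty D_+\le6\eta+\mu.$$
Therefore $\mu\ge\varepsilon/2$.

**Step 3: a hybrid spectrum.** Define the nonnegative measure
$$\nu=\sum_a\chi(\beta_a)\delta_{\beta_a}+\sum_a(1-\chi(\alpha_a))\delta_{\alpha_a},$$
where $\delta_u$ is a unit mass at $u$. Let $N(u)=\nu((u,\infty))$. By the count statistic, $\nu$ has total mass at most $d+\tau/\theta$.

Let $z\in\mathbb R^d_{\ge0}$ be the sorted vector with counting function $\min\{d,\lfloor N\rfloor\}$. Then
$$|N_z-N|\le\tau'/\theta\ \text{ on }[0,2\theta),\qquad N_z=N=N_\alpha\ \text{ on }[2\theta,\infty).\tag{9}$$
Thus $z=\gamma\oplus y'$, where the entries of $y'$ are at most $2\theta$.

Integration by parts gives
$$N(u)-N_\beta(u)=(1-\chi(u))D(u)-\int_u^\infty\chi'(v)D(v)\,dv.$$
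We have $|v\chi'(v)|\le4$, and both $1-\chi$ and $\chi'$ vanish on $[0,\theta]$. By (8) and (9),
$$\|z-\beta\|_1\le2\tau'+5\int_\theta^\infty|D|\le2\tau'+15\eta.\tag{10}$$

**Step 4: power sums.** For $k\ge1$,
$$\int u^k\,d\nu-p_k(\alpha)=\sum_a\beta_a^k\chi(\beta_a)-\sum_a\alpha_a^k\chi(\alpha_a).$$
This is at most $\tau'(4\theta)^{k-1}$ in absolute value. For $k\le\Lambda$, the bound follows from the moment statistics. For $k>\Lambda$, it holds because both sums lie in $[0,(2\theta)^{k-1}]$ and $2^{-\Lambda}\le\tau'$.

By (9), $|p_k(z)-\int u^kd\nu|\le2\tau'(2\theta)^{k-1}$. Since $z$ and $\alpha$ share the block $\gamma$,
$$|p_k(x')-p_k(y')|\le3\tau'(4\theta)^{k-1}\qquad(k\ge1).$$

**Step 5: normalization.** Let $\mu'=p_1(y')$. Then $|\mu-\mu'|\le3\tau'\le\mu/2$. Set $x=x'/\mu$ and $y=y'/\mu'$. Item 2 follows at once.

By (10), $\|(\gamma\oplus\mu y)-\beta\|_1\le5\tau'+15\eta\le\varepsilon$. Since $\beta$ is $\varepsilon$-far, this gives item 1.

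Finally, $p_k(x')\le\mu(2\theta)^{k-1}$, so
$$|p_k(x)-p_k(y)|\le3\tau'(4\theta)^{k-1}\Big(\frac2\mu\Big)^k+\mu(2\theta)^{k-1}\cdot3\tau'k\Big(\frac2\mu\Big)^{k+1}.$$
Using $k\le2^{k-1}$ gives item 3. ∎

### B.2 Proof of Lemma 4.4

Let $N^q=(1-q)N_x+qN_y$, and let $z^q$ be the sorted vector with counting function $\lfloor N^q\rfloor$. Then $z^0=x$ and $z^1=y$.

For each $u$, the integer $\lfloor N^q(u)\rfloor$ is monotone in $q$, and only finitely many such functions of $q$ occur. So $[0,1]$ splits into finitely many intervals, possibly single points, on which $z^q$ is constant. Join the successive values by line segments. By monotonicity, the resulting path has $\ell_1$-length $\int|N_x-N_y|\le2$.

Suppose that two successive intervals meet at $q$. The counting functions of both endpoints of the corresponding segment lie between $N^q-1$ and $N^q$. Both endpoints are sorted, so the counting function of any point on the segment lies between their minimum and their maximum.

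Hence every point $z$ of the path satisfies $|N_z-N^q|\le1$ for some $q$, and $z^q$ satisfies this for its own $q$. All entries are at most $w$, so
$$|p_k(z)-(1-q)p_k(x)-qp_k(y)|\le\int_0^wku^{k-1}\,du=w^k\qquad(k\ge1).$$
In particular, $|p_1(z)-1|\le w\le1/2$.

Now replace each $z$ by $z/p_1(z)$. The entries become at most $2w$, and the length grows by a factor of at most $4$. The $k$-th power sum changes by at most
$$\tfrac32w^{k-1}\cdot kw2^{k+1}=3k2^kw^k.$$
The lemma follows, because $1+3k2^k\le5^k$ for $k\ge2$. ∎

### B.3 Proof of Theorem 1.5

Let $f$ be the indicator of a set of partitions of $s$, and let $\Phi$ and $\varphi_j$ be as in Section 4.1. We must show that $|\Phi(t(x))-\Phi(t(y))|\le1/10$. We begin with a crude bound on derivatives, which is needed only for very long cycles.

**Lemma B.1.** *For every probability vector $\alpha$,*
$$\Big|\frac{\partial^j\Phi}{\partial t_{k_1}\cdots\partial t_{k_j}}(t(\alpha))\Big|\le\prod_{i=1}^j\frac{(2s)^{k_i}}{k_i!}.$$

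*Proof.* We use the following facts from [13, Chapter I].

- The Schur functions are orthonormal for the Hall inner product, and their products have nonnegative Schur coefficients.
- The linear map $S_\lambda\mapsto\dim(\lambda)/|\lambda|!$ is a ring homomorphism.
- The operator $\partial/\partial t_k=k\,\partial/\partial p_k$ is adjoint to multiplication by $p_k$.
- $p_k=\sum_{i<k}(-1)^iS_{(k-i,1^i)}$, and $\dim(k-i,1^i)=\binom{k-1}i$.

By the first two facts, the norm $\|g\|_*=\sum_\lambda|\langle g,S_\lambda\rangle|\dim(\lambda)/|\lambda|!$ is submultiplicative. By the last, $\|p_k\|_*=2^{k-1}/k!$.

Let $K=\sum_ik_i$. We may assume $K\le s$, since otherwise the derivative vanishes. By the third fact, the derivative equals
$$\sum_{|\nu|=s-K}S_\nu(\alpha)\,\langle\Phi,\ p_{k_1}\cdots p_{k_j}S_\nu\rangle.$$
Since $|f|\le1$, each inner product is at most
$$s!\,\|p_{k_1}\cdots p_{k_j}S_\nu\|_*\le \frac{s!\dim(\nu)}{(s-K)!}\prod_i\frac{2^{k_i}}{k_i!}$$
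in absolute value. Finally, $S_\nu(\alpha)\ge0$ and $\sum_\nu\dim(\nu)S_\nu(\alpha)=1$. ∎

Fix a small absolute constant $c\le1/60$, and set
$$J=\lceil\ln(s/c)\rceil,\qquad\vartheta=\frac c{J\sqrt s}.$$
Call $u\in\mathbb R^s$ *admissible* if $u_1=0$ and $|u_k|\le\vartheta^k$ for all $k$.

**Lemma B.2 (Smoothness in the Power Sums).** *Let $\alpha$ be a probability vector with entries at most $\vartheta$. For $1\le j\le J$ and admissible $u^1,\dots,u^j$,*
$$\big|\nabla^j\Phi(t(\alpha))[u^1,\dots,u^j]\big|\le50^{-j}.$$

*Proof.* Identify a vector $u$ with the linear functional on polynomials given by $z^{k-1}\mapsto u_k$. The quantity to be bounded is then $(u^1\otimes\cdots\otimes u^j)(\varphi_j)$.

*Random nodes.* Let $n=\lfloor\sqrt s/(2c)\rfloor$, so that $jn\vartheta\le1/2$. Fill a $j\times n$ array with distinct indices, one at a time. At each step, choose an unused index $a$ with probability proportional to $\alpha_a$. The unused indices always have total mass at least $1/2$. So, given the past, each index $a$ is chosen with probability at most $2\alpha_a$.

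As nodes for the $i$-th variable, take the values $\alpha_a$ along row $i$, followed by zeros. For $\ell=(\ell_1,\dots,\ell_j)$, let $D_\ell$ be the divided difference of $\varphi_j$ that uses the first $\ell_i$ nodes in variable $i$. Write $|\ell|=\sum_i\ell_i$.

Expand $\varphi_j$ by Newton's formula in each variable. An admissible functional vanishes on constants. On a monic polynomial of degree $k-1$ with all roots in $[0,\vartheta]$, its absolute value is at most $(2\vartheta)^k$. Taking expectations over the array gives
$$\big|\nabla^j\Phi(t(\alpha))[u^1,\dots,u^j]\big|\le\sum_{\ell_1,\dots,\ell_j\ge2}(2\vartheta)^{|\ell|}\,\mathbb E|D_\ell|.\tag{11}$$

*Terms with all $\ell_i\le n$.* Read the first $\ell_i$ indices of row $i$ as a directed cycle. This gives a cycle system $G$ with $D_\ell=D_G$. A given $G$ arises from at most $j!\prod_i\ell_i\le j!\,2^{|\ell|}$ fillings of these positions. Each filling has probability at most $2^{|\ell|}\alpha^G$. By Lemma 4.2,
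$$\mathbb E D_\ell^2\le j!\,(4s)^{|\ell|}.$$
These terms therefore contribute at most
$$\sqrt{j!}\,\Big(\sum_{k\ge2}(4\vartheta\sqrt s)^k\Big)^j\le\sqrt{j!}\,\Big(\frac{32c^2}{J^2}\Big)^j\le100^{-j}$$
to (11).

*Terms with some $\ell_i>n$.* By Lemma B.1, $|\varphi_j|\le(e^{18s\vartheta}/(9\vartheta))^j$ when all variables have modulus $9\vartheta$. The contour formula for divided differences gives
$$|D_\ell|\le e^{18s\vartheta j}(8\vartheta)^{-|\ell|}\le e^{18c\sqrt s}(8\vartheta)^{-|\ell|}.$$
These terms therefore contribute at most $Je^{18c\sqrt s}\,4^{-n}$ to (11). We have $n=\lfloor\sqrt s/(2c)\rfloor$ and $J\le2\ln(\sqrt s/c)+1$. So for small enough $c$, this contribution is at most $100^{-J}$ for every $s\ge1$.

The total is at most $2\cdot100^{-j}\le50^{-j}$. ∎

*Proof of Theorem 1.5.* Choose $c_0$ so that $6c_0/(\sqrt s\ln2s)\le\vartheta$ for all $s\ge1$. Then $6w\le\vartheta$. Sort $x$ and $y$, padding with zeros if necessary. Let $\alpha(v)$, for $v\in[0,1]$, be the path from $x$ to $y$ given by Lemma 4.4. Its entries are at most $\vartheta$.

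Write $t(v)=t(\alpha(v))$ and $u(v)=t(x)-t(v)$. Then $u_1(v)=0$, and $|u_k(v)|\le w^k+(5w)^k\le\vartheta^k$ for $k\ge2$. So $u(v)$ is admissible. Also, $\dot t_1=0$ and $|\dot t_k|\le\vartheta^{k-1}\|\dot\alpha\|_1$. So $\dot t$ is $\|\dot\alpha\|_1/\vartheta$ times an admissible vector.

The path $t(v)$ stays close to $t(x)$, but it may be long. We therefore follow a Taylor polynomial along it:
$$g(v)=\sum_{j=0}^{J-1}\frac1{j!}\,\nabla^j\Phi(t(v))[u(v),\dots,u(v)].$$
We have $g(0)=\Phi(t(x))$. By Lemma B.2,
$$|g(1)-\Phi(t(y))|\le\sum_{j\ge1}50^{-j}=\tfrac1{49}.$$
Since $\dot u=-\dot t$, the derivative of $g$ telescopes to
$$g'(v)=\frac1{(J-1)!}\,\nabla^J\Phi(t(v))[u(v),\dots,u(v),\dot t(v)].$$
Apply Lemma B.2 again, using the length bound $8$, the inequality $\sqrt s/c\le e^J$, and $J\ge3$. This gives
$$|g(1)-g(0)|\le\frac{8\cdot50^{-J}}\vartheta\le8J\Big(\frac e{50}\Big)^J\le\frac1{20}.$$
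Hence $|\Phi(t(x))-\Phi(t(y))|\le\frac1{49}+\frac1{20}<\frac1{10}$. Since the set of partitions was arbitrary, the theorem follows. ∎
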